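# Separating Connected Components using Polynomials of Linear Degree in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a semialgebraic subset of $\mathbb R^n$ be defined by $s$ polynomials of degree at most $d$. We prove that its connected components are defined by polynomials of degree at most $C_nd$, where $C_n$ depends only on $n$. The best general bound that we know in the literature is $d^{O(n^3)}$. The number of polynomials is bounded in terms of $n$, $d$ and $s$ alone. The result needs neither compactness nor smoothness, and it holds over every real closed field. For compact sets, path-disconnectedness is therefore always witnessed by a barrier function that is a maximum of minima of such polynomials. No time horizon is involved, and the bounds on the degree and on the number of pieces do not depend on the distance between the components. For $n\ge2$, linear growth in $d$ is optimal among descriptions with a uniformly bounded number of polynomials. The constant $C_n$ is very large, and our bound on the number of polynomials is not explicit.

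## 1 Introduction

Let $X\subset\mathbb R^n$ be a semialgebraic set defined by polynomials of degree at most $d$. Two subsets $X_0,X_1\subset X$ are path-disconnected in $X$ when no connected component of $X$ meets both. An algebraic witness of this property consists of polynomials whose signs tell the components apart. We ask how large their degree must be.

Henrion, Miller and Safey El Din [1] observed that roadmap algorithms [2] return no witness in the disconnected case. For compact $X$, they obtained a polynomial time-dependent barrier function, relative to a sufficiently long time horizon, without a bound on its degree. They also suggested that piecewise barriers could have lower degree. Korda et al. [3] bound the degree of a single separating polynomial by a power of the inverse distance between the two sets. Some dependence on that distance is unavoidable for a single polynomial; see [4] and Section 5.2.

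Degree bounds that are independent of the coefficients have come from elimination. Thom's lemma in one variable uses only derivatives, but its extension to several variables [5, §9.1] uses repeated projections and gives a doubly exponential bound. Singly exponential descriptions of the components were found in [6, 7]. Basu, Pollack and Roy [8, Theorem 10.2] obtain degree $d^{O(n^3)}$, and [9] is recent work on curves. Elimination cannot be expected to give an exponent independent of $n$: the curve $z_{i+1}=z_i^d$, $1\le i<n$, projects onto $z_n=z_1^{d^{n-1}}$.

We show that passing to connected components, unlike projecting, multiplies the degree by at most a constant $C_n$. The number of polynomials is bounded independently of the coefficients (Theorem 4.1). For compact $X$, this yields piecewise polynomial barriers of degree at most $C_nd$ (Theorem 4.2). The bound improves on $d^{O(n^3)}$ when $d$ is large compared with $n$. It concerns degrees only: unlike [8], we give no explicit bound on the size of the description or on the time needed to find it.

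The proof compares two points, over a non-archimedean field, at which all polynomials of low degree have the same sign. The orders of magnitude of these polynomials form a finite set whose sumsets grow slowly. We attach to this set a rank between $0$ and $n$. If the rank is less than $n$, both points can be moved along algebraic curves so that it increases. If it equals $n$, the polynomials behave like monomials, and a dimension count joins the points.

Several ingredients are borrowed. Pairs of such points, and connected sets defined by monomial inequalities, appear in the work of Lucas, Madden, Schaub and Spivakovsky on the Pierce–Birkhoff conjecture [10]. Counting dimensions through a valuation comes from the theory of Newton–Okounkov bodies [11]. Freiman homomorphisms and Ruzsa's covering argument come from additive combinatorics [12]. Producing a differential equation by counting dimensions is classical for holonomic functions [13].

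Section 2 collects notation and facts about sumsets. Section 3 proves that points with the same signs in degree $C_nd$ are connected in degree $d$. Section 4 derives the descriptions and the barriers. Section 5 gives lower bounds, and Section 6 concludes. Appendices A and B prove two technical lemmas.

## 2 Preliminaries

### 2.1 Notation

Fix $n\ge1$ and let $R$ be a real closed field. For an integer $D\ge1$, the space of polynomials in $R[z_1,\dots,z_n]$ of degree at most $D$ is $P_D$. Its dimension $p(D)=\prod_{i=1}^n(D+i)/i$ satisfies
$$p(jD)\le j^np(D),\qquad p(E)-p(E-D)\le \frac{nD}{E}\,p(E)\quad(D\le E).\tag{1}$$

Let $\mathcal F$ be a finite family of polynomials. An *$\mathcal F$-cell* is a nonempty set obtained by prescribing a sign in $\{-1,0,1\}$ for each member of $\mathcal F$. A set is *defined by $\mathcal F$* if it is a union of $\mathcal F$-cells.

For semialgebraic sets, "connected" means semialgebraically connected, which over $\mathbb R$ is the same as path-connected. "Compact" means closed and bounded. We use standard facts from [5], including the Tarski–Seidenberg transfer principle and the calculus of Nash functions. Connected components commute with real closed field extensions. In a semialgebraic family, the relation "$x$ and $y$ lie in the same component" is given by one first-order formula, valid over all real closed fields.

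### 2.2 Orders of Magnitude

Let $\Omega\supset\mathbb R$ be a real closed field. For $a,b\in\Omega$ we write:

- $a\preceq b$ if $|a|\le k|b|$ for some $k\in\mathbb N$;
- $a\prec b$ if $k|a|<|b|$ for all $k\in\mathbb N$;
- $a\asymp b$ if $a\preceq b\preceq a$;
- $a\sim b$ if $a-b\prec b$.

The set of infinitesimals $a\prec1$ is $\mathfrak m$. Each $a\preceq1$ has a standard part $\operatorname{st}a\in\mathbb R$. If a semialgebraic function $\psi$ over $\Omega$ is $\preceq1$ on a real interval, then $\operatorname{st}\psi$ is a semialgebraic function over $\mathbb R$ on that interval [14].

In a real closed extension of $\Omega$, we can choose $\lambda$ above $\mathfrak m$ and below all positive reals. We call it a *slow infinitesimal over $\Omega$*. It satisfies $\epsilon\prec\lambda^q$ for all $\epsilon\in\mathfrak m$ and $q\in\mathbb Q$. No element of $\Omega$ is $\asymp\lambda$.

### 2.3 Sumsets and Characters

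For a subset $A$ of a rational vector space, $jA$ denotes the sumset $A+\dots+A$ with $j$ terms.

**Theorem 2.1** (Matolcsi–Ruzsa [15], Khovanskii [16]). *Let $Q\subset\mathbb Q^r$ be a finite set that contains $0$ and generates a lattice $\Lambda$ of rank $r$. Then*
$$|jQ|\ge\frac{j^r}{(r+1)!}|Q|\qquad(j\ge2),\tag{2}$$
$$\lim_{k\to\infty}\frac{|kQ|}{k^r}=\frac{\operatorname{vol}(\operatorname{conv}Q)}{\operatorname{covol}\Lambda}.\tag{3}$$

Inequality (2) follows from $|jQ|\ge(|Q|-r)\binom{r+j-1}{r}$, which is contained in [15, Theorem 1.5], and from $|Q|\ge r+1$.

Let $A$ be finite and contain $0$. A *character of order $j$* on $A$ is a map $\chi$ to a rational vector space such that $\chi(0)=0$ and
$$\sum_{i=1}^ja_i=\sum_{i=1}^jb_i\quad\Longrightarrow\quad\sum_{i=1}^j\chi(a_i)=\sum_{i=1}^j\chi(b_i)\qquad(a_i,b_i\in A).$$
It is then a character of every lower order. The *rank* $r_j(A)$ is the dimension of the space of $\mathbb Q$-valued characters of order $j$.

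The defining conditions are rational linear equations. Hence every vector-valued character is a combination of rational characters with vector coefficients. If $r_j(A)\ge k$, there are rational characters $\chi_1,\dots,\chi_k$ of order $j$ and elements $a_1,\dots,a_k\in A$ with $\chi_i(a_l)=\delta_{il}$.

## 3 Path Connectedness

This section shows that two points which give the same signs to all polynomials of degree at most $C_nD$ cannot be disconnected by polynomials of degree at most $D$.

### 3.1 Assumptions

We work under the following assumption, which is removed in Section 4.

**A1.** The field $R$ is a Hahn series field $\mathbb R((\Gamma))$, where $\Gamma$ is a divisible ordered abelian group.

Such a field is real closed, and every real closed field embeds in one [17].

Points have coordinates in a real closed extension $\Omega$ of $R$, which we enlarge when needed. Polynomials have coefficients in $R$. Constants may depend on $n$ and on the stated integer parameters, but never on $R$, on $D$ or on the points.

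A point is *generic* if no nonzero polynomial vanishes at it. We write $x\equiv_Dy$ if every member of $P_D$ has the same sign at $x$ and $y$. In that case the relations $\preceq,\prec,\asymp,\sim$ between members of $P_D$ are the same at both points.

The points $x$ and $y$ are *$D$-linked* if, for every finite $\mathcal F\subset P_D$, they lie in the same component of the same $\mathcal F$-cell. This is an equivalence relation. The components are defined over $R$, so two points at which *all* polynomials have the same sign are $D$-linked.

### 3.2 Classes and Rank

The group $G(\Omega)=\Omega^\times/R^\times(1+\mathfrak m)$ is a rational vector space, which we write additively. It injects into the corresponding group of any real closed extension. The image $[a]$ of $a\ne0$ is its *class*. Thus $[a]=[b]$ exactly when $a\asymp cb$ for some $c\in R^\times$. We repeatedly use the following consequence.

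**Dominance.** *A nontrivial $R$-linear combination of elements with distinct classes is $\sim$ its largest term. In particular, it is nonzero.*

For generic $x$, put
$$A_D(x)=\{[g(x)]:g\in P_D,\ g\ne0\}.$$
Then $0\in A_D(x)$ and $A_D(x)+A_E(x)\subset A_{D+E}(x)$. The next lemma is a case of Baur's result on separated bases [18].

**Lemma 3.1.** *For generic $x$, the space $P_D$ has a basis whose values at $x$ have distinct classes. Hence $|A_D(x)|=p(D)$.*

*Proof.* Identify polynomials with their values at $x$. Suppose that $g_1,\dots,g_r$ have distinct classes and that $g\in P_D$ is outside their span. For $c\in R^r$, put
$$h_c=g-\sum_i c_ig_i,\qquad B_c=\{c'\in R^r:h_{c'}\preceq h_c\}.$$
The sets $B_c$ form a chain. By dominance, $c'\in B_c$ exactly when $(c_i'-c_i)g_i\preceq h_c$ for all $i$. This prescribes each series $c'_i$ on an initial segment of $\Gamma$. The prescriptions are compatible and patch together into Hahn series, so some $c^*$ lies in every $B_c$.

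If $h_{c^*}$ had the class of some $g_i$, subtracting a multiple of $g_i$ would give $h_c\prec h_{c^*}$, contradicting $c^*\in B_c$. We can therefore take $g_{r+1}=h_{c^*}$. The count of classes follows from dominance. ∎

Put $\omega=(n+2)!+1$.

**Lemma 3.2.** *For generic $x$, we have $r_\omega(A_D(x))\le n$.*

*Proof.* Otherwise choose $n+1$ independent rational characters of order $\omega$. We may take the first to be injective, by restricting a general linear form on $G(\Omega)$. Together they map $A_D(x)$ onto a set $Q$ of size $p(D)$ that spans $\mathbb Q^{n+1}$. By (1) and (2),
$$\frac{\omega^{n+1}}{(n+2)!}\,p(D)\le|\omega Q|\le|\omega A_D(x)|\le p(\omega D)\le\omega^np(D).$$
This contradicts the choice of $\omega$. ∎

**Lemma 3.3.** *For integers $L,j\ge1$ there is an integer $j^*(L,j)$ such that, for generic $x$, every rational character of order $j^*(L,j)$ on $A_D(x)$ extends to a rational character of order $j$ on $A_{LD}(x)$.*

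*Proof.* See Appendix A. ∎

### 3.3 Points of Full Rank

**Proposition 3.4.** *There are integers $j_n,K_n$ such that generic points $x\equiv_{K_nD}y$ with $r_{j_n}(A_D(x))\ge n$ are $D$-linked.*

*Proof.* Put
$$E=3n^2D,\qquad J=n(n+1)!\,\omega+1,\qquad j_n=j^*(3n^2,J),\qquad K_n=3n^2J.$$

*Step 1: a monomial model.* By Lemma 3.3, there are a character $\chi:A_E(x)\to\mathbb Q^n$ of order $J$ and polynomials $u_1,\dots,u_n\in P_D$, positive at $x$, such that $\chi([u_i(x)])$ is the $i$-th standard basis vector. By Lemma 3.2, the coordinates $\chi_i$ form a basis of the rational characters of order $\omega$. Every vector-valued character $\psi$ of order $\omega$ on $A_E(x)$ therefore satisfies
$$\psi=\sum_{i=1}^n\chi_i\,\psi([u_i(x)]).\tag{4}$$

Apply (4) to the inclusion $A_E(x)\subset G(\Omega)$. It shows that $\chi$ is injective, so $Q=\chi(A_E(x))$ has $p(E)$ elements. It also shows that for each $a\in Q$ we can choose $g_a\in P_E$ with
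$$g_a(x)\sim u(x)^a,\qquad\text{where }u^a=\prod_iu_i^{a_i}.$$
These polynomials form a basis of $P_E$. We claim that
$$z\equiv_{\omega E}x\quad\Longrightarrow\quad g_a(z)\sim u(z)^a\ \text{ for all }a\in Q.\tag{5}$$

If two products of $\omega$ polynomials $g_a$ have the same class at $x$, their indices have the same sum. They are then $\sim$ at $x$, and hence at $z$. So $[g_a(x)]\mapsto g_a(z)$ defines a character of order $\omega$ with values in the rational vector space $\Omega_{>0}/(1+\mathfrak m)$. It sends $[u_i(x)]$ to $u_i(z)$, and (4) gives (5).

For each $k\ge1$ and $b\in kQ$, choose a product $g_{k,b}\in P_{kE}$ of $k$ polynomials $g_a$ whose indices sum to $b$. Let $V_k$ be the span of these products. Since $\chi$ has order $J$, the values $g_{J,b}(x)$ have distinct classes. In particular, $\dim V_J=|JQ|$.

*Step 2: a connected set of values of $u$.* Adjoin $\lambda_1,\dots,\lambda_n$ successively, each a slow infinitesimal over the preceding real closed field. Put $\zeta_i=\lambda_iu_i(x)$. The classes $[\zeta_i]$ are linearly independent. Over the enlarged field, define
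$$W=\{\xi\in\Omega_{>0}^n:\ \xi^b\le\max(u(x)^b,u(y)^b,\zeta^b)\ \text{ for all }b\in JQ-JQ\}.$$
This set is compact and contains $u(x)$, $u(y)$ and $\zeta$. It is connected by transfer, because over $\mathbb R$ any set of this form is convex in logarithmic coordinates.

Fix a nonzero $b\in JQ-JQ$ and $c\in R^\times$. By Step 1, either $u(x)^b\prec c$ or $c\prec u(x)^b$. The same alternative holds for $u(y)^b$, by (5) and $x\equiv_{JE}y$. It holds for $\zeta^b$ because the $\lambda_i$ are slow. For $\xi\in W$, the value $\xi^b$ lies between the smallest and the largest of these three values, so $[\xi^b]\ne0$. Thus, for each $\xi\in W$, the monomials $\xi^b$ with $b\in JQ$ have distinct classes.

*Step 3: a region without zeros.* The set
$$Z=\{z\in\Omega^n:\ u(z)\in W,\ \ \tfrac12\le g_a(z)/u(z)^a\le2\ \text{ for all }a\in Q\}$$
contains $x$ and $y$. It is compact, because the span of the $g_a$ contains the coordinates. By Step 2 and dominance, no nonzero member of $V_J$ has a zero in $Z$.

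Let $f\in P_{\omega E}$ be nonzero. By (1) and (2), the codimension of $fP_{(J-\omega)E}$ in $P_{JE}$ is at most
$$n\omega J^{n-1}p(E)<\frac{J^n}{(n+1)!}\,p(E)\le\dim V_J.$$
Hence $f$ divides a nonzero member of $V_J$. So no nonzero member of $P_{\omega E}$ has a zero in $Z$.

*Step 4: lifting.* Let $Z_x$ be the component of $Z$ containing $x$. By Step 3, every $z\in Z_x$ satisfies $z\equiv_{\omega E}x$. By (5), the bounds $1/2$ and $2$ are never attained on $Z_x$. Therefore $Z_x$ is open in $u^{-1}(W)$.

Let $r$ be the rank of the Jacobian matrix of $u$ over the field of rational functions. A nonzero minor of size $r$ has degree at most $nD\le E$, so it has no zero in $Z$. By the constant rank theorem, the $n-r$ remaining variables are local coordinates on $Z_x\cap u^{-1}(u(x))$. This set is nonempty and compact, and a local coordinate cannot attain a maximum. Hence $r=n$.

It follows that $u(Z_x)$ is open and closed in $W$, and so equals $W$. The same argument applies to the component $Z_y$ containing $y$. Choose $\hat x\in Z_x$ and $\hat y\in Z_y$ with $u(\hat x)=u(\hat y)=\zeta$. By Step 3, $x$ is $D$-linked to $\hat x$, and $y$ is $D$-linked to $\hat y$.

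*Step 5: comparison of $\hat x$ and $\hat y$.* By (5), we have $g_{k,b}(\hat x)\sim\zeta^b\sim g_{k,b}(\hat y)$ for every $k$ and $b\in kQ$. Distinct monomials in $\zeta$ have distinct classes. Hence $\dim V_k=|kQ|$, and each nonzero member of $V_k$ has the same nonzero sign at $\hat x$ and $\hat y$.

Let $Q'=\chi(A_{E-nD}(x))$. Multiplying by products of distinct $u_i$ shows that $Q'+\{0,1\}^n\subset Q$. Thus $Q'+[0,1]^n\subset\operatorname{conv}Q$. The lattice $\Lambda$ generated by $Q$ contains $\mathbb Z^n$, so $[0,1]^n$ contains a fundamental domain of $\Lambda$. Consequently
$$\operatorname{vol}(\operatorname{conv}Q)\ge|Q'|\operatorname{covol}\Lambda.$$
By (3),
$$\lim_{k\to\infty}\frac{\dim V_k}{p(kE)}\ge\frac{n!\,p(E-nD)}{E^n}\ge\Bigl(1-\frac1{3n}\Bigr)^n\ge\frac23.$$

Now let $f$ be a nonzero polynomial of any degree. For large $k$, the subspaces $V_k$ and $fV_k$ each have more than half the dimension of $P_{kE+\deg f}$. So $fh=h'$ for some nonzero $h,h'\in V_k$, and $f$ has the same sign at $\hat x$ and $\hat y$. These two points are therefore $D$-linked. ∎

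### 3.4 Raising the Rank

For a Nash function $\phi$ on $[0,1]\subset\Omega$, put $\|\phi\|=\max|\phi|$. Call $\phi$ *$m$-steady* if it satisfies an equation
$$\sum_{i=0}^mh_i\phi^{(i)}=0,$$
where the $h_i$ are continuous semialgebraic functions, not all zero, with $h_i(t)\asymp h_i(0)$ for all $t\in[0,1]$.

**Lemma 3.5.** *Let $m\ge1$. If $\phi,\phi',\dots,\phi^{(m)}$ are $m$-steady, then*
$$\|\phi^{(m+1)}\|\preceq\dots\preceq\|\phi'\|\preceq\|\phi\|\preceq\max_{0\le i<m}|\phi^{(i)}(0)|.$$

*Proof.* See Appendix B. ∎

This lemma lets us predict signs along a curve from a number of derivatives that does not depend on $D$.

**Proposition 3.6.** *For integers $j,K\ge1$ there are integers $L,K'\ge1$ with the following property. Let $x\equiv_{K'D}y$ be generic, let $E=LD$, and let $u_1,\dots,u_k\in P_D$ be nonzero, with $0\le k<n$. Then there are generic points $x',y'$ and $E'\in\{E,jE\}$ such that:*

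*(a) $x$ is $D$-linked to $x'$, $y$ is $D$-linked to $y'$, and $x'\equiv_{jKE}y'$;*

*(b) $g(x')\sim g(x)$ for all nonzero $g\in P_E$;*

*(c) some nonzero rational character of order $j$ on $A_{E'}(x')$ vanishes at every $[u_i(x')]$.*

*Proof.* Put $B=jK$, $m=(B+2)^n$ and $L=2n(2m+1)$. We choose $K'$ in Step 4.

*Step 1: a curve.* Take a maximal algebraically independent subfamily of the $u_i$. Append coordinates to obtain algebraically independent $w_1,\dots,w_n\in P_D$. Their Jacobian determinant $\Delta\in P_{nD}$ is nonzero. Define the derivation
$$\theta g=\operatorname{Jac}(w_1,\dots,w_{n-1},g)/\Delta.$$
Each $u_i$ is algebraic over $R(w_1,\dots,w_{n-1})$, so $\theta u_i=0$. By induction on $i$, the function $\Delta^{2i}\theta^ig$ is a polynomial of degree at most $\deg g+2inD$.

Choose a basis $(g_a)$ of $P_E$ with distinct classes at $x$, and let
$$Z=\{z:\ |g_a(z)/g_a(x)-1|\le\tfrac12\ \text{ for all }a\}.$$
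This set is compact. By dominance, each nonzero $h\in P_E$ satisfies $h(z)\asymp h(x)$ on $Z$. In particular, $\Delta$ has no zero in $Z$.

The function $w_n$ is a local coordinate on the curve
$$\{z:\ \Delta(z)\ne0,\ \ w_i(z)=w_i(x)\text{ for }i<n\}.$$
The component through $x$ is therefore parametrized by a Nash map $\gamma$ on an open interval, with parameter $w_n-w_n(x)$. In the forward direction, $\gamma$ must leave the compact set $Z$. Let $\rho>0$ be the first parameter at which an inequality defining $Z$ becomes an equality. For a polynomial $g$, put
$$\phi_g(t)=g(\gamma(\rho t)),\qquad\text{so that}\qquad\phi_g^{(i)}(t)=\rho^i(\theta^ig)(\gamma(\rho t))\quad(0\le t\le1).$$

*Step 2: differential equations.* Let $g\in P_{BE}$ and $0\le l\le m+1$. By the choice of $L$, the linear map
$$(h_0,\dots,h_m)\longmapsto\sum_{i=0}^mh_i\,\Delta^{2(l+i)}\theta^{l+i}g$$
sends $(P_E)^{m+1}$ into $P_{(B+2)E}$. The target has dimension at most $m\,p(E)$, so the kernel is nonzero. Restricting a relation to the curve shows that $\phi_g^{(l)}$ is $m$-steady. Lemma 3.5 thus applies to $\phi_g$ and to $\phi_g'$.

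For nonzero $g\in P_E$ we have $\|\phi_g\|\asymp g(x)$, and therefore
$$\rho^i\theta^ig(x)\preceq g(x)\qquad(1\le i\le m).\tag{6}$$
A basis element $g_a$ that attains equality at $\rho$ satisfies $g_a(x)\preceq\|\phi_{g_a}'\|$. Applying Lemma 3.5 to $\phi'_{g_a}$ shows that (6) is sharp for this polynomial and some $i$. We can thus choose a nonzero $g_*\in P_E$ and $1\le q\le m$, with $q$ minimal, such that
$$\rho^q\theta^qg_*(x)\asymp g_*(x).\tag{7}$$

*Step 3: moving $x$.* Let $\lambda$ be a slow infinitesimal over $\Omega$, and put $x'=\gamma(\rho\lambda)$. The arc from $x$ to $x'$ lies in $Z$, so these points are $D$-linked. For $g\ne0$, the Nash function $\phi_g$ is not identically zero, so all its zeros lie in $\Omega$. Hence $x'$ is generic.

For nonzero $g\in P_{BE}$, let $\nu=\nu(g)$ be the least $i\in\{0,\dots,m\}$ for which $\rho^i\theta^ig(x)$ has the largest order of magnitude. By Lemma 3.5, this magnitude is that of $\|\phi_g\|$. Taylor's formula gives
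$$g(x')\sim\theta^\nu g(x)\,(\rho\lambda)^\nu/\nu!.\tag{8}$$
Indeed, the earlier terms are negligible because $\lambda$ is slow. The later terms and the remainder are $\preceq\|\phi_g\|\lambda^{\nu+1}$. By (6), $\nu$ vanishes on $P_E\setminus\{0\}$, which proves (b).

*Step 4: moving $y$.* Perform the same construction at $y$, with the same $\theta$ and $\lambda$. It gives a radius $\rho_y$ and a point $y'$. By (6) and (7), the comparisons
$$(\theta^ig/g)^q\preceq(\theta^qg_*/g_*)^i\qquad(0\ne g\in P_E,\ 1\le i\le m)\tag{9}$$
hold at $x$. Moreover, for $g\in P_{BE}$, the index $\nu(g)$ is determined by comparing the magnitudes of
$$(\theta^ig)^q\,(g_*/\theta^qg_*)^i\qquad(0\le i\le m).\tag{10}$$
After clearing denominators, all these comparisons and the signs of the $\theta^ig$ involve polynomials of degree at most $K'D$, for some $K'$ depending only on $n,j,K$. Fix this $K'$.

Then (9) also holds at $y$. The analogue of (6) at $y$ is sharp for some pair $(g,i)$, so (9) forces $\rho_y^q\theta^qg_*(y)\asymp g_*(y)$. By (10), the index $\nu(g)$ is the same at $x$ and $y$. Formula (8) now gives $x'\equiv_{BE}y'$, which completes (a).

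*Step 5: a new character.* For nonzero $g\in P_E$, put
$$\kappa(g)=\operatorname{st}\bigl(\rho^q\theta^qg(x)/g(x)\bigr).$$
Then $\kappa(1)=\kappa(u_i)=0$ and $\kappa(g_*)\ne0$. For a product $F=f_1\cdots f_j$ of nonzero members of $P_E$, Leibniz's rule and the minimality of $q$ give
$$\operatorname{st}\bigl(\rho^q\theta^qF(x)/F(x)\bigr)=\sum_{i=1}^j\kappa(f_i).$$

Suppose first that this sum depends only on $[F(x)]$. Then $\kappa$ defines a nonzero real character of order $j$ on $A_E(x)=A_E(x')$. Composing it with a suitable $\mathbb Q$-linear form on $\mathbb R$ proves (c) with $E'=E$.

Otherwise, two such products $F,\tilde F$ have different sums while $F(x)\sim c\tilde F(x)$ for some $c\in R^\times$. The polynomial $h=F-c\tilde F\in P_{jE}$ satisfies
$$h(x)\prec F(x)\asymp\rho^q\theta^qh(x).$$
Thus $h\ne0$ and $\nu(h)\ge1$. By (8), the class $[h(x')]$ lies outside $G(\Omega)$. A rational linear form that vanishes on $G(\Omega)$ but not on this class proves (c) with $E'=jE$. ∎

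### 3.5 A Thom Lemma in Several Variables

**Theorem 3.7.** *There is an integer $C_n$ such that, under A1, any two points $x\equiv_{C_nD}y$ are $D$-linked.*

*Proof.* We first treat generic points. We prove the following statement by downward induction on $k\in\{0,\dots,n\}$.

> There are $j_k,K_k$ such that, for every $D$, generic points $x\equiv_{K_kD}y$ with $r_{j_k}(A_D(x))\ge k$ are $D$-linked.

The case $k=n$ is Proposition 3.4. For $k<n$, take $L,K'$ from Proposition 3.6 with $j=j_{k+1}$ and $K=K_{k+1}$. Put $K_k=K'$ and $j_k=j^*(jL,j)$.

Choose rational characters $\chi_1,\dots,\chi_k$ of order $j_k$ on $A_D(x)$ and nonzero polynomials $u_l\in P_D$ with $\chi_i([u_l(x)])=\delta_{il}$. Proposition 3.6 gives $x'$, $y'$ and $E'$. By (b), the members of $P_D$ have the same classes at $x$ and $x'$. By Lemma 3.3, the $\chi_i$ extend to characters of order $j$ on $A_{E'}(x')$.

The character in (c) is independent of these extensions, so $r_j(A_{E'}(x'))\ge k+1$. By (a) and the induction hypothesis, $x'$ and $y'$ are $E'$-linked. Hence $x$ and $y$ are $D$-linked. The case $k=0$ proves the theorem for generic points, with $C_n=K_0$.

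Now let $x\equiv_{C_nD}y$ be arbitrary. Put
$$R_1=R((\epsilon_1^{\mathbb Q})),\qquad R_2=R_1((\epsilon_2^{\mathbb Q})),$$
and form $\Omega_2\supset R_2$ from $\Omega$ in the same way. The field $R_2$ satisfies A1. A polynomial over $R_2$ is a series of polynomials over $R$ with the same degree bound. Its sign at $x$ is that of the first coefficient not vanishing at $x$, or zero if there is none. So $x\equiv_{C_nD}y$ also holds over $R_2$.

Adjoin positive elements $\eta_1,\dots,\eta_n$ to $\Omega_2$, each smaller than every positive element of the preceding real closed field. The sign of $g(x+\eta)$ is that of the lexicographically first nonzero Taylor coefficient of $g$ at $x$. Thus $x+\eta$ and $y+\eta$ are generic over $R_2$ and have the same signs in degree $C_nD$. They are therefore $D$-linked over $R_2$.

Let $\mathcal F\subset P_D$ be finite, and let $\sigma_f$ be the common sign of $f\in\mathcal F$ at $x$ and $y$. Define
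$$Y=\{z\in R_1^n:\ |z_i|\le\epsilon_1^{-1},\ \ \sigma_ff(z)\ge\epsilon_1\text{ if }\sigma_f\ne0,\ \ f(z)=0\text{ if }\sigma_f=0\},$$
$$O=\{z\in R_2^n:\ |z_i|<\epsilon_1^{-1},\ \ \sigma_ff(z)>\epsilon_1\text{ if }\sigma_f\ne0,\ \ |f(z)|<\epsilon_2\text{ if }\sigma_f=0\}.$$
After extension of scalars, $Y$ contains $x$ and $y$, and $O$ contains $x+\eta$ and $y+\eta$. The set $O$ is a cell of polynomials of degree at most $D$ over $R_2$. Hence $x+\eta$ and $y+\eta$ lie in one component of $O$.

Since $Y$ is compact, there is $r>0$ in $R_1$ such that the open $r$-neighborhoods of its components are disjoint. Setting $\epsilon_2=0$ maps $O$ into $Y$, so these neighborhoods cover $O$. The points $x+\eta$ and $y+\eta$ must then lie in the same neighborhood. Therefore $x$ and $y$ lie in the same component of $Y$, and $Y$ is contained in their $\mathcal F$-cell. ∎

## 4 Path Disconnectedness

This section turns Theorem 3.7 into finite families of polynomials. Assumption A1 is no longer in force, and $C_n$ is the constant of Theorem 3.7.

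### 4.1 Description of Components

**Theorem 4.1.** *For all $n,d,s\ge1$ there is an integer $N=N(n,d,s)$ with the following property. Let $R$ be any real closed field, and let $\mathcal F\subset P_d$ have at most $s$ members. Then there is a family $\mathcal G\subset P_{C_nd}$ with at most $N$ members such that each $\mathcal G$-cell lies in one component of one $\mathcal F$-cell. Consequently, every component of every set defined by $\mathcal F$ is defined by $\mathcal G$.*

*Proof.* Assume A1 first, and suppose that no finite $\mathcal G\subset P_{C_nd}$ works. Consider these first-order conditions on a pair $(x,y)$:

- $x$ and $y$ do not lie in one component of one $\mathcal F$-cell;
- $\operatorname{sign}g(x)=\operatorname{sign}g(y)$, one condition for each $g\in P_{C_nd}$.

Every finite subset of the conditions has a solution in $R$. By the compactness theorem of logic, they have a common solution in a real closed extension. This contradicts Theorem 3.7.

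For fixed $N$, the existence of a suitable family with at most $N$ members is a first-order property $\Phi_N$ of the coefficients of $\mathcal F$. An arbitrary real closed field embeds in a field satisfying A1. By transfer, every coefficient vector over every real closed field satisfies some $\Phi_N$. If no single $N$ worked for all of them, a second application of compactness would give a coefficient vector satisfying no $\Phi_N$.

Finally, a component of a set defined by $\mathcal F$ is a union of components of $\mathcal F$-cells. It is therefore a union of $\mathcal G$-cells. ∎

### 4.2 Piecewise Polynomial Barriers

**Theorem 4.2.** *For all $n,d,s\ge1$ there is an integer $N'=N'(n,d,s)$ with the following property. Let $X\subset\mathbb R^n$ be compact and defined by at most $s$ polynomials of degree at most $d$. Two nonempty sets $X_0,X_1\subset X$ are path-disconnected in $X$ if and only if there is a function*
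$$v=\max_i\,\min_j\,g_{ij},$$
*formed from at most $N'$ polynomials of degree at most $C_nd$, such that*
$$v\ge1\ \text{ on }X_0,\qquad v\le-1\ \text{ on }X_1,\qquad|v|\ge1\ \text{ on }X.\tag{11}$$

*Proof.* If (11) holds, the intermediate value theorem excludes a path in $X$ from $X_0$ to $X_1$.

For the converse, we first show strict separation of pairs. Let $X$ be a compact set as in the statement, but over a field $R$ satisfying A1. Let $x,y\in\Omega^n$ lie in different components of $X$. The convex hull of $R$ in $\Omega$ is a valuation ring. Its residue field is a real closed extension of $R$ in which every positive element exceeds a positive element of $R$.

The components of $X$ are bounded, and they are finite unions of sets defined by non-strict inequalities [5, Theorem 2.7.2]. So the residues $\bar x,\bar y$ exist and lie in the same respective components as $x,y$. By Theorem 3.7, some $g\in P_{C_nd}$ has different signs at $\bar x$ and $\bar y$. Replacing $g$ by $\pm g+c$ with a small $c\in R$, we obtain $g(\bar x)>0>g(\bar y)$. Then
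$$g(x)>0>g(y).\tag{12}$$

Being closed and bounded is a first-order property, and $s$ polynomials admit only finitely many sets of sign patterns. The compactness and transfer arguments of Theorem 4.1 therefore apply again. Over any real closed field, they give a family $\mathcal G\subset P_{C_nd}$ of at most $N'(n,d,s)$ members such that every pair in different components satisfies (12) for some $g\in\mathcal G$.

Return to $\mathbb R$, and let $Y_0$ be the union of the components of $X$ that meet $X_0$. Put
$$v(z)=\max_{x\in Y_0}\ \min\{g(z):\ g\in\mathcal G,\ g(x)>0\}.$$
Only finitely many different minima occur. The function $v$ is positive on $Y_0$, and by (12) it is negative on $X\setminus Y_0\supset X_1$. Since $X$ is compact, a positive multiple of $v$ satisfies (11). ∎

**Remark 1.** For compact $X$, the uniform bound on the number of pieces is essential to the statement. Without it, one could cover the components by small boxes and use affine pieces.

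**Remark 2.** The function $\max(0,\min(1,v+\tfrac12))$ equals $1$ near $X_0$, equals $0$ near $X_1$, and is constant near each point of $X$. It therefore satisfies the barrier conditions of [1] for every time horizon. Time dependence is unnecessary for this piecewise function, because a vanishing gradient near $X$ forces only local constancy.

## 5 Examples

### 5.1 Linear Degree is Necessary

For $n\ge2$ and small $\epsilon>0$, let
$$X^\epsilon=\{z\in[-2,2]^n:\ |z_2-z_1^d|\ge\epsilon\}.$$
Let $X_0$ and $X_1$ be the parts where $z_2-z_1^d$ is positive and negative. The set $X^\epsilon$ is defined by $2n+2$ polynomials of degree at most $d$.

Suppose that, for every $\epsilon$, the signs of a fixed number of nonzero polynomials of degree less than $d$ distinguish each point of $X_0$ from each point of $X_1$. Normalize their coefficient vectors, and pass to limits along a sequence $\epsilon\to0$. No limit is divisible by $z_2-z_1^d$. Hence there is an interior point $a$ of the box with $a_2=a_1^d$ at which no limit vanishes.

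For small $\epsilon$ in the sequence, all signs are constant on a fixed neighborhood of $a$. This neighborhood meets both $X_0$ and $X_1$, a contradiction. Thus $C_nd$ cannot be replaced by $d-1$ in Theorem 4.1 or Theorem 4.2.

### 5.2 Several Pieces are Necessary

The following example is a form of the classical obstruction to polynomial separation [4]. Let
$$X_0=[\epsilon,1]^2,\qquad X_1=\{z\in[-1,1]^2:\min(z_1,z_2)\le0\},\qquad X=X_0\cup X_1.$$
The function $v=2\min(z_1,z_2)/\epsilon-1$ has two affine pieces and satisfies (11).

Suppose that single polynomials of bounded degree separated these sets for all $\epsilon$. A normalized limit $g\ne0$ would be nonnegative on $[0,1]^2$ and nonpositive on $X_1$. The multiplicity of the factor $z_1$ in $g$ would be odd, by the signs near $\{0\}\times(0,1)$. It would also be even, by the signs near $\{0\}\times(-1,0)$. This is impossible.

The polynomial time-dependent barriers of [1] also have unbounded degree here, for every fixed horizon $T>0$ and controls in the unit ball. Otherwise a normalized limit $w\ne0$ would satisfy
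$$w(0,\cdot)\ge0\text{ on }[0,1]^2,\qquad w(T,\cdot)\le0\text{ on }X_1,\qquad\partial_tw\ge\|\nabla_zw\|_2\text{ on }[0,T]\times[-1,1]^2.$$
Every $(t,z)$ near $(T/2,(0,1/2))$ lies on a path in the square, of speed at most one, that starts in $[0,1]^2$ at time $0$ and ends in $X_1$ at time $T$. Since $w$ is nondecreasing along such paths, it would vanish on an open set, a contradiction.

## 6 Conclusion

In fixed dimension, the connected components of a semialgebraic set of degree $d$ are defined in degree $O(d)$, by a number of polynomials bounded independently of the coefficients. For compact sets, the same degree suffices for a piecewise polynomial barrier, however close the components are.

Three quantitative questions remain. The induction in Section 3 gives a very large $C_n$, while our lower bound gives only $C_n\ge1$. The numbers $N$ and $N'$ come from logical compactness, and we do not know whether they can be polynomial in $s$ and $d$ for fixed $n$. Finally, when $X_0$ and $X_1$ are semialgebraic, checking (11) amounts to finitely many emptiness tests, each of which has a Positivstellensatz certificate. Our bounds apply to the barrier, and they leave open the degree of the sum-of-squares multipliers in those certificates.

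## Appendix A: Extension of Characters

*Proof of Lemma 3.3.* Write $A=A_D(x)$ and $A'=A_{LD}(x)$. Choose a maximal set $F\subset A'$, containing $0$, such that the translates $f+A$ with $f\in F$ are disjoint. They lie in $A_{(L+1)D}(x)$, so $|F|\le(L+1)^n$.

By maximality, every $b\in A'$ can be written as $b=f+a-a'$ with $f\in F$ and $a,a'\in A$. Fix one such expression for each $b$, taking $f=a'=0$ when $b\in A$. Put
$$S=\Bigl\{\mu\in\mathbb Z^F:\ \|\mu\|_1\le2j,\ \ \sum_f\mu_ff\in2jA-2jA\Bigr\}.$$
Once $F$ is enumerated, there are only finitely many possibilities for $S$, given $n,L,j$. Hence there is $H=H(n,L,j)\ge1$ such that the rational linear relations among the members of $S$ are spanned by integer relations of $\ell^1$-norm at most $H$. Set $j^*(L,j)=4jH$.

Let $\chi$ be a rational character of order $4jH$ on $A$. It extends additively, without ambiguity, to $2jA-2jA$. For $\mu\in S$, put $\psi(\mu)=\chi(\sum_f\mu_ff)$. Each of the short relations above gives an equality between two sums of at most $4jH$ elements of $A$, so $\psi$ respects it. Therefore $\psi$ extends to a linear form on $\mathbb Q^F$.

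Let $e_f$ denote the standard basis vectors of $\mathbb Q^F$. For $b=f+a-a'$, define
$$\tilde\chi(b)=\psi(e_f)+\chi(a)-\chi(a').$$
This extends $\chi$, because $\psi(e_0)=0$. Suppose that $\sum_{i=1}^jb_i=\sum_{i=1}^j\tilde b_i$. With the chosen expressions,
$$\sum_if_i-\sum_i\tilde f_i=\sum_i(a_i'+\tilde a_i)-\sum_i(a_i+\tilde a_i').$$
So the vector $\sum_ie_{f_i}-\sum_ie_{\tilde f_i}$ belongs to $S$. Evaluating $\psi$ on it gives $\sum_i\tilde\chi(b_i)=\sum_i\tilde\chi(\tilde b_i)$. ∎

## Appendix B: Derivative Estimates

For a Nash function $\psi$ on $[0,1]$, integers $0\le a\le b$, and $0<\delta\le1$ in $\Omega$, we have the interpolation inequality
$$\delta^a\|\psi^{(a)}\|\preceq\|\psi\|+\delta^b\|\psi^{(b)}\|.\tag{13}$$
To obtain it, expand $\psi$ by Taylor's formula at a point, evaluate at $b$ equally spaced points of an adjacent interval of length $\delta/2$, and invert the Vandermonde matrix.

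*Proof of Lemma 3.5.* Put $M_i=\|\phi^{(i)}\|$.

*Step 1: if $\phi$ is $m$-steady, then $M_1\preceq M_0$.* Suppose instead that $M_0\prec M_1$. If $M_i\prec M_{i+1}$, then (13) for $\phi^{(i)}$, with $a=1$, $b=2$ and $\delta=(M_i/M_{i+1})^{1/2}$, gives $M_{i+1}\prec M_{i+2}$. Hence
$$0<M_0\prec M_1\prec\dots\prec M_m.$$

Let $b_i=|h_i(0)|$, and let $j$ be the least index for which $b_jM_j$ has the largest order of magnitude. Then $b_iM_i\prec b_jM_j$ for $i<j$, and $b_i\prec b_j$ for $i>j$. Choose $t_0$ with $|\phi^{(j)}(t_0)|=M_j$. After reflecting the interval if necessary, $t_0\le1/2$. The differential equation at $t_0$ shows that $b_i\ne0$ for some $i>j$. Thus
$$\delta=\max_{i>j}\,(b_i/b_j)^{1/(i-j)}$$
is a positive infinitesimal. Let $k\ge1$ be the largest integer with $b_{j+k}\asymp b_j\delta^k$.

For $0\le\tau\le1/(2\delta)$, put
$$\psi(\tau)=\frac{\phi^{(j)}(t_0+\delta\tau)}{M_j},\qquad c_i(\tau)=\frac{h_{j+i}(t_0+\delta\tau)}{b_j\delta^i}.$$
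The equation gives
$$\sum_{i=0}^{m-j}c_i\psi^{(i)}\prec1,\tag{14}$$
where $c_0\asymp c_k\asymp1$, all $c_i\preceq1$, and $c_i\prec1$ for $i>k$. The constants in these estimates are uniform in $\tau$, since each $|h_i|$ attains its extrema.

We have $\delta^kM_{j+k}\preceq M_j$. By (13), the functions $\psi,\dots,\psi^{(k)}$ are bounded by a real constant. So $\bar\psi=\operatorname{st}\psi$ is a real semialgebraic function of class $C^{k-1}$ on $[0,\infty)$, and $|\bar\psi(0)|=1$.

Cut the domain of $\psi$ into finitely many intervals on which $\psi,\dots,\psi^{(m+1)}$ are monotone. Consider a real $\tau>0$ that is not the standard part of a cut point. By monotonicity and the mean value theorem, these derivatives are, one after another, bounded by real constants on a neighborhood of $\tau$ of real radius. Hence $\operatorname{st}\psi^{(i)}=\bar\psi^{(i)}$ near $\tau$ for $i\le m$. Taking standard parts in (14), we find a real $C$ such that, outside a finite set,
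$$|\bar\psi|\le C\sum_{i=1}^k|\bar\psi^{(i)}|,\qquad|\bar\psi^{(k)}|\le C\sum_{i=0}^{k-1}|\bar\psi^{(i)}|.$$

If $\bar\psi$ were not eventually zero, its Puiseux expansion at infinity would give $\bar\psi^{(i)}/\bar\psi\to0$ for $i\ge1$. This contradicts the first inequality, so $\bar\psi$ is eventually zero. The second inequality and Grönwall's lemma then force $\bar\psi=0$ everywhere, contradicting $|\bar\psi(0)|=1$.

*Step 2: initial values.* Applying Step 1 to $\phi,\dots,\phi^{(m)}$ gives $M_{m+1}\preceq\dots\preceq M_0$. We may assume that $M_0\ne0$. Then $\bar\phi=\operatorname{st}(\phi/M_0)$ is a nonzero real function of class $C^m$ on $[0,1]$, and standard parts commute with its derivatives up to order $m$.

Let $k\le m$ now be the largest index with $b_k\asymp\max_ib_i$. Dividing the equation for $\phi$ by $b_kM_0$ and taking standard parts gives
$$|\bar\phi^{(k)}|\le C\sum_{i<k}|\bar\phi^{(i)}|$$
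for a real $C$. Since $\bar\phi\ne0$, we have $k\ge1$, and Grönwall's lemma shows that $\bar\phi^{(i)}(0)\ne0$ for some $i<k$. Thus $M_0\preceq\max_{i<m}|\phi^{(i)}(0)|$. ∎
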